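# Estimating the Gap Between the Envelopes of Unlabeled Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of multiple signals consists of tuples $(i,a_{i,j})$, in which the label $j$ of the signal is hidden. Cormode and Muthukrishnan showed that the area under the upper envelope of the signals can be estimated in small space, and that the area under the lower envelope cannot. We study the gap between the envelopes, $\sum_i(\max_j a_{i,j}-\min_j a_{i,j})^p$. We assume that the number $d$ of signals is known and that each of the $n$ indices occurs $d$ times or not at all.

For $p\le 1$, polylogarithmic space suffices. For fixed $p>1$ and $d\ge2$, with values from a sufficiently large polynomial range, the space needed for a constant factor approximation is $\tilde\Theta(n^{1-1/p})$, in any constant number of passes. In particular, the Euclidean distance between two signals, which takes polylogarithmic space with labels, takes $\tilde\Theta(\sqrt n)$ space without them. No two-party reduction can prove this. More generally, for fixed $d$ and every symmetric cost on pairs of values that vanishes on equal values, we determine the two-pass space complexity up to polylogarithmic factors. It is given by the extent to which the cost violates the triangle inequality.

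## 1 Introduction

A data stream often carries several measurements of the same object. A packet is timestamped at both ends of a link, a flow is counted at several routers, or a reading is reported by redundant sensors. The measurements arrive interleaved, and a basic monitoring question is how much they disagree.

Our starting point is a feature of the dominance norm model of Cormode and Muthukrishnan [10]: the algorithm is not told which signal a tuple belongs to. This costs nothing for their max-dominance norm. Sketches for distances, however, add the values of one signal and subtract those of the other, and so they depend on labels. We ask which measures of disagreement can be estimated without labels, and in how much space.

### 1.1 Data Stream Model

There are $d\ge2$ signals on the domain $\{1,\dots,n\}$, with values in $\{0,\dots,M\}$. The stream presents tuples $(i,a_{i,j})$ in arbitrary order, without $j$. The algorithm knows $d$. Each index occurs exactly $d$ times or not at all, and at an absent index every signal is zero.

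Space is measured in bits. Algorithms succeed with probability $2/3$, which taking medians raises to $1-\delta$. The notation $\tilde O$ hides polylogarithmic factors in $n$, $M$, $d$, $1/\epsilon$, $1/\delta$ and the largest cost.

### 1.2 Envelope Gaps and Their Relevance

Let $g_i=\max_j a_{i,j}-\min_j a_{i,j}$ and
$$\mathrm{gap}_p(a)=\sum_i g_i^p .$$
Thus $\mathrm{gap}_1$ is max-dominance minus min-dominance, the area between the envelopes. Estimating the two terms separately does not work: the second needs linear space [10], and they may almost cancel. For $d=2$, $\mathrm{gap}_p$ is the $p$th power of the $L_p$ distance. For fixed $d$, $\mathrm{gap}_2$ is within a constant factor of the sum of the variances at the indices.

More generally, a *cost* is a symmetric function $c$ on pairs of values, with $c(x,x)=0$, whose nonzero values lie in $[1,c_{\max}]$. We assume that $c$ is not identically zero, and define
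$$\mathrm{gap}_c(a)=\sum_i\max_{j,j'}c(a_{i,j},a_{i,j'}),\qquad 
\kappa_n(c)=\max\frac{c(b_0,b_r)}{\sum_{x=1}^r c(b_{x-1},b_x)+\frac rn\,c(b_0,b_r)} .$$
The second maximum is over all sequences of values $b_0,\dots,b_r$ with $c(b_0,b_r)>0$. So $\kappa_n(c)$ measures how much cheaper a path can be than the direct step, with a charge for its length. Always $\kappa_n(c)\ge1/2$, and $\kappa_n(c)\le1$ for a metric.

### 1.3 Our Results

1. We estimate $\mathrm{gap}_1$ to within $1\pm\epsilon$ in one pass and $\tilde O(\epsilon^{-2})$ space. For fixed $p>0$ and $\epsilon$, we estimate $\mathrm{gap}_p$ in one pass and $\tilde O(\max\{1,n^{1-1/p}\})$ space.
2. Our main result is a matching lower bound. For fixed $d\ge2$ and $p>1$, and $M\ge n^{1/p}$, a constant factor approximation in $P$ passes needs $\Omega(n^{1-1/p}/(P\log n))$ space. The hard streams contain no deletions.
3. For fixed $d$ and every cost $c$, two passes and $\tilde O(\kappa_n(c)/\epsilon^2)$ space suffice for $\mathrm{gap}_c$, given read-only tables that depend on $c$. With $P$ passes, $\Omega(\kappa_n(c)/(P\log n))$ space is necessary.

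For two signals, constant $\epsilon$, and $n^{1/p}\le M\le n^{O(1)}$, the comparison is as follows.

| | $0<p\le1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| With labels [1,5,15,16] | polylog | polylog | $\tilde\Theta(n^{1-2/p})$ |
| Without labels | polylog | $\tilde\Theta(n^{1-1/p})$ | $\tilde\Theta(n^{1-1/p})$ |

### 1.4 Related Work

Stoev et al. [24] sketch max-dominance using max-stable distributions. Cohen, Kaplan and Sen [9] and Cohen [8] estimate sums of ranges and their powers from samples of labeled signals. Small samples do not give relative error when the signals nearly agree. To our knowledge, the unlabeled problem has not been studied, and the best lower bound available for it is the one inherited from the labeled problem [5]. That bound gives no polynomial lower bound for $p\le2$. The characterizations of sketchable functions and norms in [4,7] apply to labeled differences.

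Our algorithms combine known tools with counting modulo $d$. The tools are unary expansion [10,14], parity sketches [20], cosine and character estimators [19,25], Count-Min [11], exponential scaling [2], and threshold sampling [12].

The lower bound is the main contribution. It uses the information-theoretic method of Bar-Yossef et al. [5], and the idea of applying a Poincaré inequality to transcripts, due to Andoni, Jayram and Pătraşcu [3]. The exponent $1-1/p$ also arises for cascaded norms of general matrices [3,17].

Those are two-party arguments, and *our problem is easy for two parties* when $d=2$ and $p\le2$. Each party computes the contribution of the indices for which it holds both tuples, and the remaining tuples are labeled by their owner. Woodruff and Yang [26] give other problems whose difficulty grows with the number of parties. Reductions from streaming to linear sketching [21] need deletions and long streams, and can fail without them [18].

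## 2 Envelope Gaps Using Counting Modulo $d$

Let $y_{i,t}=|\{j:a_{i,j}\ge t\}|$ for $1\le t\le M$. This count is $d$ up to the lower envelope and $0$ above the upper envelope. So $y_{i,t}\not\equiv0\pmod d$ for exactly $g_i$ values of $t$.

**Theorem 1.** *We can estimate $\mathrm{gap}_1$ to within $1\pm\epsilon$ in one pass, with $\tilde O(\epsilon^{-2})$ space and time per item.*

*Proof.* Write $F=\mathrm{gap}_1(a)$, and fix $\lambda>0$. Let independent variables $x_{i,t}$ be $0$ with probability $e^{-\lambda}$ and uniform in $\mathbb Z_d$ otherwise. On seeing $(i,a)$, add $S_i(a)=\sum_{t\le a}x_{i,t}$ to a counter $z\in\mathbb Z_d$. At the end, $z=\sum y_{i,t}x_{i,t}$. Each $y_{i,t}\not\equiv0$ contributes a factor $e^{-\lambda}$ to the characteristic function of $z$, so
$$\mathbb E\cos(2\pi z/d)=e^{-\lambda F}.$$

For each $\lambda=2^{-j}$ with $0\le j\le\lceil\log_2 nM\rceil$, average $\tilde O(\epsilon^{-2})$ such cosines, so that every average has additive error at most $\epsilon\le0.05$. If $F\ge1$, some $\lambda$ has $\lambda F\in(1/2,1]$, and its average lies in $[0.3,0.7]$. Any average $A$ in this interval gives $-\ln(A)/\lambda=(1\pm O(\epsilon))F$. If there is no such average, output $0$.

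It remains to generate $S_i(a)$. These prefix sums form a Markov chain which, over $k$ steps, is unchanged with probability $e^{-\lambda k}$ and is uniform otherwise. Pad $M$ to a power of two. Draw $S_i(M)$, and then draw the value at the midpoint of each dyadic interval given its endpoints. Each $S_i(a)$ depends on $O(\log M)$ draws, and logarithmic precision suffices for each.

Nisan's generator [23] fools programs that use $S\ge\log N$ space and read $N$ random bits once, with seed length $O(S\log N)$ and error $2^{-\Omega(S)}$. The final counter is computed by such a program with $S=\tilde O(1)$, taking the indices in order and each tree depth first. So, as in [15], a short seed for each counter suffices. ∎

The next lemma serves for all our other algorithms. Given $\phi:\{0,\dots,M\}\to\mathbb Z_{\ge0}^q$, let
$$g_i^\phi=\sum_{k=1}^q\Big(\max_j\phi_k(a_{i,j})-\min_j\phi_k(a_{i,j})\Big).$$

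**Lemma 1.** *Let $z_i=W_ig^\phi_i$, where the positive integers $W_i$ are computable from $i$. Suppose that $q$, the $W_i$ and the entries of $\phi$ are polynomially bounded. In one pass and $\tilde O(B/\epsilon^2)$ space, we can obtain estimates which, with probability $1-\delta$, satisfy for all $i$*
$$(1-\epsilon)z_i\le\hat z_i\le(1+\epsilon)(z_i+\|z\|_1/B).$$

*Proof.* Hash the indices pairwise independently into $2B$ buckets. For a tuple $(i,a)$, give the $q$ tuples $((i,k),W_i\phi_k(a))$ to a copy of Theorem 1 for the bucket of $i$. This copy estimates the sum of the $z_i$ in its bucket. By Markov's inequality, the other indices in the bucket of $i$ contribute at most $\|z\|_1/B$ with probability at least $1/2$. Take the minimum over $O(\log(n/\delta))$ repetitions. ∎

**Theorem 2.** *For fixed $p>0$, we can estimate $\mathrm{gap}_p$ to within $1\pm\epsilon$ in one pass and $\epsilon^{-O(1)}\tilde O(\max\{1,n^{1-1/p}\})$ space.*

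*Proof.* Write $F=\mathrm{gap}_p(a)$. Let the $\eta_i$ be independent exponential variables of mean one, and put $z_i=g_i\eta_i^{-1/p}$ and $Z=\max_i z_i$. Then $Z^p$ is distributed as $F/\eta_1$, whose median is $F/\ln2$.

With probability $1-O(\epsilon)$, three things hold:

- all $\eta_i$ lie in $[\epsilon/n,\ln(n/\epsilon)]$;
- $Z^p\ge F/\ln(1/\epsilon)$;
- $\sum z_i^p=O(F\epsilon^{-1}\log(n/\epsilon))$.

The last follows from Markov's inequality, since $\mathbb E[\eta_i^{-1};\eta_i\ge\epsilon/n]\le1+\ln(n/\epsilon)$.

As $\|z\|_1\le\max\{1,n^{1-1/p}\}\|z\|_p$, we get $\|z\|_1\le\epsilon BZ$ for some $B=\tilde O(\epsilon^{-1-1/p}\max\{1,n^{1-1/p}\})$. Scale and round the weights $\eta_i^{-1/p}$ to integers with relative error $\epsilon$, and apply Lemma 1 with $\phi$ the identity. Then $\max_i\hat z_i=(1\pm O(\epsilon))Z$.

Output $\ln2$ times the median of $(\max_i\hat z_i)^p$ over $O(\epsilon^{-2})$ copies. The failures shift the quantile by $O(\epsilon)$, and the density of $1/\eta_1$ is positive at its median, so the relative error is $O(\epsilon)$. The sketch is a sum over indices, and the $\eta_i$ are used only in updates. They may therefore also come from Nisan's generator. ∎

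## 3 Hardness of Envelope Gaps via Many Players

### 3.1 Protocols and Hellinger Distance

We consider players who each hold at most one tuple per index and communicate on a blackboard. A *word* assigns values to some of the players, who form its *support*. It describes the tuples of one index. We write $\emptyset$ for the empty word, and $u+w$ for the union of words with disjoint supports.

A protocol of cost $s$ writes at most $s$ bits on every input, including inputs that violate the model of Section 1.1. For a deterministic protocol and any set $R$ of players, the indicator of a given transcript is a function of the inputs of $R$ times a function of the other inputs. This is the *rectangle property*.

We use the Hellinger distance $h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. It bounds the total variation distance and cannot increase when a function is applied to the outcome. Its square is at most the Kullback–Leibler divergence.

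### 3.2 Our Result

Throughout this section $d\ge2$ is fixed, and implied constants depend only on $d$.

**Theorem 3.** *Let $r=2^m$ with $m\ge1$. For $12d(m+1)$ players and values $0,\dots,r$, there are a distribution on words and a word $u^*$ with the following properties.*

*(i) A random word is empty, has $d$ equal values, or has $d$ values with minimum $x-1$ and maximum $x$. For each $x$, the last case has probability at most $1/r$.*

*(ii) The word $u^*$ has $d$ values, with minimum $0$ and maximum $r$.*

*(iii) Give a uniformly random index the word $u$, and give the other $n-1$ indices independent random words. For any protocol of cost $s$, the transcripts for $u=u^*$ and $u=\emptyset$ have total variation distance $O(\sqrt{rs/n})$.*

Distinguishing the two cases thus takes $\Omega(n/r)$ bits. For two labeled signals, the corresponding bound is $\Omega(n/r^2)$ [5]. By averaging over the coins, it suffices to prove (iii) for deterministic protocols.

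### 3.3 Idealized Argument

We first give the motivation, for $d=2$. Suppose that the protocol adds up a group element for each tuple. Equal values may be held by any two players, so no choice of signs makes all equal pairs cancel. A useful sketch should therefore work modulo $2$.

Modulo $2$, a parallelogram with sides $v$ and $w$ has equal diagonals, because $v+w=v-w$. In Hilbert space, the squared diagonals of a quadrilateral sum to at most the squared sides. So *squared* Hellinger distance should obey the triangle inequality. A step of length one should have squared distance $s/n$, and a step of length $r$ should then have $rs/n$ rather than $r^2s/n$.

There are three obstacles to making this a proof.

1. **How do we compute modulo $d$ with an arbitrary protocol?** We add and remove equal values at the chosen index. This creates illegal inputs, on which we use only the bound on the cost.
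2. **Why should distances be invariant under translation?** We let fresh players hold the translation, and then hide the division of the input between them and the earlier players.
3. **How do we repeat this $\log r$ times?** A constant factor lost at each step would change the exponent. Lemma 4 has only an additive error.

### 3.4 The Hard Distribution

The players form groups $K_0,K_1,\dots,K_{2m},K_*$. Each group has $3d$ players on side $\mathcal A$ and $3d$ on side $\mathcal B$.

A word is *pure* if it gives one value to exactly $d$ players. It is *balanced* if it is a sum of zero or more pure words. The *class* $\mathrm{cl}(u)$ of a balanced word records, for each value, the number of players in $\mathcal A$ holding it, modulo $d$. We write $e_x$ for the unit vector of the value $x$.

Fix $d$ players of $K_0$ on each side. For $x\ne y$ and $1\le\gamma<d$, define two words on them:

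- $u^{\mathcal A}_\gamma(x,y)$ gives $y$ to the first $\gamma$ fixed players of $\mathcal A$, and $x$ to the other $d-\gamma$.
- $u^{\mathcal B}_\gamma(x,y)$ gives $x$ to the first $\gamma$ fixed players of $\mathcal B$, and $y$ to the other $d-\gamma$.

For $\gamma=0$ both words are empty. Their sum $u_\gamma(x,y)$ is balanced, with class $\gamma(e_y-e_x)$. We take $u^*=u_1^{\mathcal A}(0,r)$.

Each index $i$ independently draws a *card* $X_i$ from a distribution $\mu$. A card specifies a stage, a set of $d$ players called its *seats*, and a word supported within the seats. Stage $t\in\{1,\dots,2m\}$ has probability $1/(4t^2)$. Stage $0$ has the remaining probability, which exceeds $1/2$.

- **Stage $0$.** Choose a side, $x\in\{1,\dots,r\}$ and $\gamma\in\mathbb Z_d$ uniformly. The seats are the fixed players of that side, and the word is $u^{\rm side}_\gamma(x-1,x)$.
- **Stage $t\ge1$.** The seats $T$ are a uniform $d$-subset of $K_0\cup K_t\cup K_*$. With probability $1/2$ the card is *blank* and its word is empty. Otherwise the word is pure on $T$, and its value is a uniform multiple of $2^{\lceil t/2\rceil-1}$ in $[0,r]$.

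Properties (i) and (ii) are immediate.

A *view* is a function $V$ on cards. Let $I$ be a uniform index, and run the protocol with the word of $I$ replaced by $u$. Let $Q_V(u)$ be the joint law of $I$, $(V(X_i))_{i\ne I}$ and the transcript $\Pi$. Put
$$h_V(u,u')=h(Q_V(u),Q_V(u')).$$
If $V'$ is a function of $V$, then $h_{V'}\le h_V$. We say that $V$ *separates* a set $R$ of players if, given $V(X_i)$, the parts of the word inside and outside $R$ are independent.

**Definition 1.** For $0\le t\le2m$, the view $D_t$ shows the stage of a card and the following:

- at stage $0$, only the side;
- at stages $1,\dots,t$, the number $|T\cap\mathcal A|$ and, if $T$ meets both sides, the value or the fact that the card is blank;
- at later stages, the whole card.

Each $D_t$ with $t\ge1$ is a function of $D_{t-1}$. Each $D_t$ separates $\mathcal A$, because a uniform set $T$ has independent parts on the two sides once their sizes are given.

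### 3.5 Changing a Word in Context

The first two lemmas are forms of the tools in [5].

**Lemma 2.** *Let $\xi,\xi'$ be jointly distributed cards with $V(\xi)=V(\xi')$. Suppose that the law of each is pointwise at most $\Lambda\mu$. Identifying cards with their words, $\mathbb E\,h_V^2(\xi,\xi')\le4\Lambda s/n$.*

*Proof.* The cards are independent given their views $V(X)$, so
$$\sum_i \mathrm I(X_i;\Pi\mid V(X))\le \mathrm I(X;\Pi\mid V(X))\le s.$$
Let $\bar Q(v)$ be the average of $Q_V(\zeta)$ over $\zeta\sim\mu$ conditioned on $V(\zeta)=v$. The left side equals $n\,\mathbb E_{\zeta\sim\mu}\mathrm{KL}(Q_V(\zeta)\,\|\,\bar Q(V(\zeta)))$. Hence each of $Q_V(\xi)$ and $Q_V(\xi')$ has expected squared distance at most $\Lambda s/n$ from $\bar Q(V(\xi))$. Apply the triangle inequality. ∎

**Lemma 3.** *Suppose that $V$ separates $R$, that $u$ is supported outside $R$, and that $w$ is supported in $R$. Then*
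$$h_V(u+w,\emptyset)\le h_V(u,\emptyset)+h_V(w,\emptyset),\qquad h_V^2(u,\emptyset)\le2h_V^2(u+w,\emptyset).$$

*Proof.* Condition on $I$ and the views. By the rectangle property, a transcript has probability $a_ub_w$ under $u+w$, where $a_u$ does not depend on $w$ and $b_w$ does not depend on $u$.

Now $h^2(Q,Q')=2-2\sum\sqrt{QQ'}$. For both pairs $(u+w,\emptyset)$ and $(u,w)$, this sum is $\sum\sqrt{a_ua_\emptyset b_wb_\emptyset}$. So $h_V(u+w,\emptyset)=h_V(u,w)$, which gives the first claim. Using $\sqrt{b_wb_\emptyset}\le(b_w+b_\emptyset)/2$ gives $2h_V^2(u+w,\emptyset)\ge h_V^2(u,\emptyset)+h_V^2(u+w,w)$, which gives the second. ∎

The next lemma says that adding a word $w$ cannot make two words much easier to distinguish. Its error is measured in a view that can be far coarser than $V$. Let $E_R$ be the view that shows only "in" if the seats lie inside $R$, only "out" if they avoid $R$, and the whole card otherwise.

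**Lemma 4.** *Suppose that $V$ shows in full every card whose seats meet $R$. If $w$ is supported in $R$, and $u,u'$ are supported outside $R$, then*
$$h_V(u+w,u'+w)\le h_V(u,u')+h_{E_R}(u+w,u)+h_{E_R}(u'+w,u').$$

*Proof.* The view $E_R$ is a function of $V$. Let $\omega$ consist of $I$ and the $E_R$-views of the other cards. Given $\omega$, the list $Y$ of "in" cards and the list $Z$ of "out" cards are independent. The $V$-views then amount to $Y$ and $V(Z)$.

The inputs of $R$ depend only on $(\omega,Y,w)$, and the other inputs only on $(\omega,Z,u)$. By the rectangle property,
$$\Pr[\Pi=\tau,\ V(Z)=z,\ Y=y\mid\omega]=a_u(\tau,z)\,b_w(\tau,y),$$
where we suppress the dependence on $\omega$. Put
$$\bar a_u(\tau)=\sum_za_u(\tau,z),\quad \bar b_w(\tau)=\sum_yb_w(\tau,y),\quad \Delta(\tau)=\sum_z\Big(\sqrt{a_u(\tau,z)}-\sqrt{a_{u'}(\tau,z)}\Big)^2 .$$
Define the seminorm $\|f\|_\Delta^2=\mathbb E_\omega\sum_\tau\Delta(\tau)f(\tau)^2$. Then
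$$h_V(u+w,u'+w)=\big\|\bar b_w^{1/2}\big\|_\Delta,\qquad h_V(u,u')=\big\|\bar b_\emptyset^{1/2}\big\|_\Delta .$$
These differ by at most $\|\bar b_w^{1/2}-\bar b_\emptyset^{1/2}\|_\Delta$. Since $\Delta\le\bar a_u+\bar a_{u'}$, the square of this quantity is at most
$$\mathbb E_\omega\sum_\tau(\bar a_u+\bar a_{u'})\big(\bar b_w^{1/2}-\bar b_\emptyset^{1/2}\big)^2=h^2_{E_R}(u+w,u)+h^2_{E_R}(u'+w,u').\qquad∎$$

### 3.6 Computing Modulo $d$

Fix a stage $t\ge1$. Let $x_1,x_2,x_3$ be the left end, midpoint and right end of a uniformly random dyadic interval of length $2^{\lceil t/2\rceil}$ in $[0,r]$. A *pattern* is a word whose values are these three symbols, so a balanced pattern has its class in $\mathbb Z_d^3$. For patterns, put
$$H_V(u,u')=\big(\mathbb E\,h_V^2(u,u')\big)^{1/2},\qquad \epsilon_t=t\sqrt{s/n},$$
where the expectation is over the interval. By Minkowski's inequality, the triangle inequality and Lemmas 3 and 4 also hold for $H_V$.

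Each $x_j$ is uniform on at least a third of the values used at stage $t$. There are $O(1)$ possible seat sets at this stage. So for a fixed seat set $T$, Lemma 2 applies with $\Lambda=O(t^2)$ both to the blank card $(t,T)$ and to the random card $(t,T,x_j)$.

**Lemma 5.** *Let $u,u',w$ be balanced patterns on $K_0\cup K_t\cup K_*$. Suppose that the support $R$ of $w$ is disjoint from those of $u$ and $u'$, and that $V$ shows in full every card whose seats meet $R$. Then*
$$H_V(u+w,u'+w)\le H_V(u,u')+O(\epsilon_t).$$

*Proof.* By Lemma 4 and symmetry, it suffices to bound $H_{E_R}(u+w,u)$. Split $u$ and $w$ into pure patterns $v_1,\dots,v_q$, with disjoint supports $T_1,\dots,T_q$, where $q\le18$. Let $E'$ show only the stage and seats of a stage $t$ card whose seats are some $T_j$, and show every other card in full.

Comparing $v_j$ with the blank card on $T_j$, Lemma 2 gives $H_{E'}(v_j,\emptyset)=O(\epsilon_t)$. The view $E'$ separates each $T_j$. Repeated use of Lemma 3 therefore puts both $u+w$ and $u$ within $O(\epsilon_t)$ of $\emptyset$ under $H_{E'}$. Each $T_j$ lies inside or outside $R$, so $E_R$ is a function of $E'$, and the bound follows. ∎

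**Lemma 6.** *If balanced patterns $u,u'$ on $K_0\cup K_t$ have the same class, then $H_{D_t}(u,u')=O(\epsilon_t)$.*

*Proof.* Consider a pattern $v+w$ on $K_0\cup K_t\cup K_*$, with $w$ balanced and $v$ pure on $T$. We allow two moves, each replacing $v$ by a pattern $v'$. Each has a view $V$, which shows cards in full except as stated.

- *Deletion.* If $T$ lies on one side, take $v'=\emptyset$. The view $V$ identifies all stage $t$ cards with seats $T$.
- *Relocation.* Move $v$ to unused seats $T'$ in $K_*$ with $|T'\cap\mathcal A|=|T\cap\mathcal A|$. For each value $x$, the view $V$ identifies the cards $(t,T,x)$ and $(t,T',x)$.

In both cases $D_t$ is a function of $V$, and Lemma 2 gives $H_V(v,v')=O(\epsilon_t)$. Also, $V$ shows in full the cards whose seats meet the support of $w$. By Lemma 5, a move covers $H_{D_t}$-distance $O(\epsilon_t)$.

Starting from $u$, delete while some symbol occurs at least $d$ times on one side. Afterwards each symbol is absent, or occurs $\alpha$ times in $\mathcal A$ and $d-\alpha$ times in $\mathcal B$, where $\alpha$ is its coordinate in the class.

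Reserve $d$ players per side of $K_*$ for each symbol. Relocate each remaining pure pattern to reserved seats determined by its symbol and $\alpha$. This takes $O(1)$ moves in all, and the result depends only on the class. So $u'$ reaches the same pattern. ∎

**Lemma 7.** *Let $u,u',v,v'$ be balanced patterns on $K_0$ with $\mathrm{cl}(v)-\mathrm{cl}(v')=\mathrm{cl}(u)-\mathrm{cl}(u')$. Then*
$$H_{D_t}(v,v')\le H_{D_{t-1}}(u,u')+O(\epsilon_t).$$

*Proof.* One group has enough players to realize every class. Choose a balanced pattern $w$ on $K_t$ with class $\mathrm{cl}(v)-\mathrm{cl}(u)$. By Lemma 6,
$$H_{D_t}(v,v')\le H_{D_t}(u+w,u'+w)+O(\epsilon_t)\le H_{D_{t-1}}(u+w,u'+w)+O(\epsilon_t).$$
Only stage $t$ cards have seats in $K_t$, and $D_{t-1}$ shows those cards in full. Apply Lemma 5 with $V=D_{t-1}$. ∎

### 3.7 Doubling the Distance

We need a cyclic form of the two-dimensional case of Enflo's inequality [13].

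**Lemma 8.** *For $\Phi$ from $\mathbb Z_d^2$ to a Hilbert space, and independent uniform $\alpha,\beta,\gamma\in\mathbb Z_d$,*
$$\mathbb E\|\Phi(\alpha+\gamma,\beta+\gamma)-\Phi(\alpha,\beta)\|^2\le\mathbb E\|\Phi(\alpha+\gamma,\beta)-\Phi(\alpha,\beta)\|^2+\mathbb E\|\Phi(\alpha,\beta+\gamma)-\Phi(\alpha,\beta)\|^2 .$$

*Proof.* By Parseval's identity, the three terms are the sums of $2\|\hat\Phi(a,b)\|^2$ over $a+b\ne0$, over $a\ne0$, and over $b\ne0$. If $a+b\ne0$, then $a\ne0$ or $b\ne0$. ∎

*Proof of Theorem 3(iii).* For $0\le\ell\le m$, let
$$f_\ell^2=\mathbb E\,h^2_{D_{2\ell}}(u_\gamma(x,y),\emptyset),$$
where $[x,y]$ is a uniform dyadic interval of length $2^\ell$ and $\gamma$ is uniform in $\mathbb Z_d$.

*The first step.* By Lemma 3, $f_0$ is at most the sum of the corresponding quantities for $u_\gamma^{\mathcal A}$ and $u_\gamma^{\mathcal B}$. Each of these is the word of a stage $0$ card. Lemma 2, comparing this card with the one that has $\gamma=0$, gives $f_0=O(\sqrt{s/n})$.

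*Doubling.* Let $\ell\ge1$. Stages $2\ell-1$ and $2\ell$ use the same distribution of $(x_1,x_2,x_3)$. For each $\alpha,\beta\in\mathbb Z_d$, choose a balanced pattern $v_{\alpha,\beta}$ on $K_0$ with class $\alpha(e_{x_2}-e_{x_1})+\beta(e_{x_3}-e_{x_2})$. Lemma 7, once at stage $2\ell$ and twice at stage $2\ell-1$, gives
$$\begin{aligned}
H_{D_{2\ell}}(u_\gamma(x_1,x_3),\emptyset)&\le H_{D_{2\ell-1}}(v_{\alpha+\gamma,\beta+\gamma},v_{\alpha,\beta})+O(\epsilon_{2\ell}),\\
H_{D_{2\ell-1}}(v_{\alpha+\gamma,\beta},v_{\alpha,\beta})&\le H_{D_{2\ell-2}}(u_\gamma(x_1,x_2),\emptyset)+O(\epsilon_{2\ell}),\\
H_{D_{2\ell-1}}(v_{\alpha,\beta+\gamma},v_{\alpha,\beta})&\le H_{D_{2\ell-2}}(u_\gamma(x_2,x_3),\emptyset)+O(\epsilon_{2\ell}).
\end{aligned}$$

The distance $H_{D_{2\ell-1}}$ is a Hilbert space distance between square roots of joint laws that include the interval. So Lemma 8 applies to the patterns $v_{\alpha,\beta}$. Moreover, a random half of a random dyadic interval is a random dyadic interval of half the length. The mean squares of the two $H_{D_{2\ell-2}}$ terms therefore add up to $2f_{\ell-1}^2$. Taking root mean squares over $\alpha,\beta,\gamma$ yields
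$$f_\ell\le\sqrt2\,f_{\ell-1}+O\big(\ell\sqrt{s/n}\big).$$
Since $\sum_\ell\ell\,2^{-\ell/2}$ converges, $f_m=O(\sqrt{rs/n})$.

*The last step.* The view $D_{2m}$ separates $\mathcal A$, so Lemma 3 gives
$$h^2_{D_{2m}}(u^*,\emptyset)\le2h^2_{D_{2m}}(u_1(0,r),\emptyset)\le2d\,f_m^2=O(rs/n).$$
The total variation distance between the transcripts is at most $h_{D_{2m}}(u^*,\emptyset)$. ∎

## 4 Gaps for General Costs

We now apply Theorem 3 to an arbitrary cost and show that the resulting bound is tight. The algorithm may consult read-only tables that depend on $c$ and the parameters, but not on the stream.

**Theorem 4.** *Let $c$ be a cost, and write $\kappa=\kappa_n(c)$.*

*(a) For fixed $d\ge2$, a $P$-pass algorithm that approximates $\mathrm{gap}_c$ to within a factor $\theta\ge1$ needs $\Omega(\kappa/(\theta^2P\log n))$ space.*

*(b) Two passes and $\tilde O(d\kappa/\epsilon^2)$ space suffice to estimate $\mathrm{gap}_c$ to within $1\pm\epsilon$.*

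*Proof of (a).* Let $\eta=1/(20\theta^2)$. We may assume $\eta\kappa\ge1$, as the bound is otherwise trivial. Take a sequence $b_0,\dots,b_r$ that attains $\kappa$, and pad it by repeating its last value until $r$ is a power of two. Put $C=c(b_0,b_r)$ and $\sigma=\sum_xc(b_{x-1},b_x)$. Then $\kappa\sigma\le C$ and $\kappa r\le2n$.

Use Theorem 3 on $n'=\lfloor\eta\kappa r\rfloor\le n$ indices, replacing each value $x$ by $b_x$. With $u^*$, we have $\mathrm{gap}_c\ge C$. With $\emptyset$, the expectation of $\mathrm{gap}_c$ is at most $n'\sigma/r\le\eta C$, so $\mathrm{gap}_c<C/\theta^2$ with probability at least $0.95$. Both cases are legal streams. Testing whether the estimate is at least $C/\theta$ distinguishes them with advantage greater than $1/4$.

The $O(\log n)$ players can simulate an algorithm with $S$ bits of space by writing its memory on the blackboard in turn. On illegal inputs, they stop if the algorithm would exceed its space or passes. Hence $PS\log n=\Omega(n'/r)=\Omega(\kappa/\theta^2)$. ∎

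*Proof of (b).* Let $c_i$ be the contribution of index $i$, let $F=\sum c_i$, and assume $\epsilon\le1/8$. In parallel, try every power of two $G$ from $1$ up to the first that is at least $nc_{\max}$. Let $J$ be the number of guesses. Consider a guess $G\ge F$.

Let $\rho$ be the shortest path metric on the values, where the edge between $x\ne y$ has length $nc(x,y)+G$. Then $\rho\le nc+G$. By the definition of $\kappa$, we also have $\rho(x,y)\ge nc(x,y)/\kappa$ whenever $c(x,y)\le G$.

Every metric on $M+1$ points embeds in $\ell_1^q$ with $q=O(\log^2(M+1))$ and distortion $O(\log(M+1))$ [6,22]. All nonzero $\rho$-distances are at least $1$. So shifting, scaling by $2q$ and rounding gives a nonnegative integer map $\phi$ with $\rho(x,y)\le\|\phi(x)-\phi(y)\|_1\le\tilde O(1)\rho(x,y)$. It follows that
$$g_i^\phi\ge nc_i/\kappa,\qquad\sum_ig_i^\phi=\tilde O(nG).$$

Put $\tau=\epsilon^2G/(40J)$, and take a prime $N=\Theta(n+\tau)$ with $N\ge n+\tau$. Choose pairwise independent $\nu_i$, uniform on $\{1/N,2/N,\dots,1\}$. Call $i$ *sampled* if $\nu_i\le c_i/\tau$. This has probability $\pi_i\ge\frac12\min\{1,c_i/\tau\}$, with $\pi_i=1$ when $c_i\ge\tau$. The estimate
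$$\hat F_G=\sum_{i\text{ sampled}}c_i/\pi_i$$
has mean $F$ and variance at most $2\tau F$. Thus $|\hat F_G-F|\le\epsilon G$, except with probability $1/(20J)$.

To compute this estimate, let $W_i=\lceil1/\nu_i\rceil$, $z_i=W_ig_i^\phi$ and $\beta=n\tau/\kappa$. Every sampled index has $z_i\ge\beta$. Since $\mathbb EW_i=O(\log N)$, we have $\|z\|_1=\tilde O(nG)$, except with probability $1/(20J)$. So $\|z\|_1/B\le\beta/6$ for some $B=\tilde O(\kappa/\epsilon^2)$.

In the first pass, apply Lemma 1 with this $B$, accuracy $1/2$ and $\delta=1/(20J)$. List the indices with $\hat z_i\ge\beta/2$, keeping at most $B$ of them. Every sampled index qualifies. Every qualifying index has $z_i\ge\beta/6$, so there are at most $B$ and none is dropped. In the second pass, store the tuples of the listed indices and compute $\hat F_G$.

With probability at least $2/3$, all guesses $G\ge F$ succeed. Output $\hat F_G$ for the largest $G$ with $\hat F_G\ge G/4$, or $0$ if there is none. If $F=0$, the output is $0$. Otherwise the smallest guess $G\ge F$ passes the test, because $F>G/2$. The chosen guess therefore satisfies $F\le G\le8F$, and the error is at most $8\epsilon F$. ∎

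**Corollary 1.** *Fix $d\ge2$ and $p>1$. Any $P$-pass constant factor approximation of $\mathrm{gap}_p$ needs*
$$\Omega\!\left(\frac{\min\{n^{1-1/p},M^{p-1}\}}{P\log n}\right)$$
*space. For constant $P$, this is tight up to polylogarithmic factors when $P\ge2$, and also when $P=1$ and $M\ge n^{1/p}$.*

*Proof.* Take $c(x,y)=|x-y|^p$. By convexity, a path with $r$ steps costs at least $r^{1-p}c(b_0,b_r)$, with equality for $0,1,\dots,r$. Removing repeated values only helps, so we may assume $r\le M$. Hence
$$\kappa_n(c)=\max_{1\le r\le M}\frac1{r^{1-p}+r/n}=\Theta\big(\min\{n^{1-1/p},M^{p-1}\}\big).$$
Apply Theorems 2 and 4. ∎

## 5 Conclusion

The area between the envelopes of unlabeled signals can be estimated in polylogarithmic space, even though the area under the lower envelope cannot. For a fixed number of signals and two passes, a general cost has this property exactly when $\kappa_n(c)$ is polylogarithmic. Squared differences violate the triangle inequality by a polynomial factor, and so the Euclidean distance needs labels to be estimated in small space.

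Three questions remain open. Our hard streams have absent indices, and we do not know whether the lower bound holds when every index is promised to occur exactly $d$ times. Our proof uses logarithmically many players, and it is natural to ask whether three suffice. Finally, we have determined the one-pass complexity of $(1\pm\epsilon)$-approximation only for the costs $|x-y|^p$, and for $p>1$ only when $M\ge n^{1/p}$.

## References

1. N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 58:137–147, 1999.
2. A. Andoni. High frequency moments via max-stability. In *ICASSP*, 2017.
3. A. Andoni, T. S. Jayram, and M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. In *SODA*, 2010.
4. A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In *STOC*, 2015.
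5. Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68:702–732, 2004.
6. J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52:46–52, 1985.
7. V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In *PODS*, 2016.
8. E. Cohen. Distance queries from sampled data: Accurate and efficient. In *KDD*, 2014.
9. E. Cohen, H. Kaplan, and S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. In *VLDB*, 2009.
10. G. Cormode and S. Muthukrishnan. Estimating dominance norms of multiple data streams. In *ESA*, 2003.
11. G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*, 55:58–75, 2005.
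12. N. Duffield, C. Lund, and M. Thorup. Learn more, sample less: Control of volume and variance in network measurement. *IEEE Trans. Inform. Theory*, 51, 2005.
13. P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 8:103–105, 1969.
14. J. Feigenbaum, S. Kannan, M. Strauss, and M. Viswanathan. An approximate $L_1$-difference algorithm for massive data streams. In *FOCS*, 1999.
15. P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 53:307–323, 2006.
16. P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.
17. T. S. Jayram and D. P. Woodruff. The data stream space complexity of cascaded norms. In *FOCS*, 2009.
18. J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.
19. D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.
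20. E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30:457–474, 2000.
21. Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.
22. N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15:215–245, 1995.
23. N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12:449–461, 1992.
24. S. Stoev, M. Hadjieleftheriou, G. Kollios, and M. S. Taqqu. Norm, point, and distance estimation over multiple signals using max-stable distributions. In *ICDE*, 2007.
25. D. Wang. Harmonic decomposition in data sketches. In *STOC*, 2025.
26. D. P. Woodruff and G. Yang. Separating $k$-player from $t$-player one-way communication, with applications to data streams. In *ICALP*, 2019.
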